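# A Uniformly Universal Finite Memory Source

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weinberger, Rissanen, and Feder showed that a source which selects one context per symbol imitates every positive tree source with $K$ leaves over $d$ symbols with redundancy $\frac{K(d-1)}2\log n+O(1)$. Their remainder depends on the parameters, and it is unbounded even over binary first-order chains with probabilities near $1/2$. We construct a selection rule for which the bound holds at every length. The mean remainder is nearly linear in $K$ and depends on the parameters only through the logarithm of the smallest probability. For the parameters created by splitting a node, the same rule replaces $\log n$ by $\log^+(n\delta)$, where $\delta$ is the squared spread of the distributions below that node. This cost is optimal among all codes, up to a term of order $\log\log n$ which is also necessary. It can be $K$ times smaller than the redundancy of context-tree weighting. Finally, no selection rule can avoid the dependence on the smallest probability.**

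***Index Terms*—Universal coding, tree sources, Context algorithm, plug-in codes, minimax redundancy, context-tree weighting.**

## I. Introduction

A tree source draws each symbol from a distribution determined by a variable-length suffix of the past, called its context. With $K$ contexts and $d$ symbols there are $K(d-1)$ parameters, and for almost all of their values each costs about $\frac12\log n$ in code length [3]. A sequential code must also learn the tree, which is hardest when different contexts have similar distributions. If the code separates them too late, it pays for a biased estimate. If it separates them too early, it pays for parameters that it cannot yet use.

Building on [2] and [4], Weinberger, Rissanen, and Feder [1] defined a universal source $P$ of the plug-in type. At each instant it estimates a tree, selects a single context, and applies the Krichevsky–Trofimov (KT) estimator [5] in that context. Their main theorem states that for each tree source $P_T$ with positive probabilities

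$$\log\frac{P_T(X^n)}{P(X^n)}\le\frac{K(d-1)}2\log n+O(1),\tag{1}$$

almost surely and in the mean. The proof waits until the estimated tree is correct, so the remainder depends on the source. Later work on selection gave stronger consistency theorems, removed depth restrictions, and reduced the penalties [6]–[9]. To our knowledge it has not given a version of (1) that is uniform in the parameters. The strongest code length guarantees belong instead to mixtures [10], notably context-tree weighting (CTW) [11]–[13], and to two-pass codes [14]. These attain $\frac{K(d-1)}2\log(1+n/K)+O(K)$ on every sequence.

In this paper we keep the plug-in form of [1] and change only the selection rule. For every $n$ and every tree source of depth $\tau$ with probabilities at least $\epsilon$, the mean redundancy of the new source is at most

$$\frac{K(d-1)}2\log\Big(1+\frac nK\Big)+O\Big(K\log\frac{\tau+2}{\epsilon}\,\log\log(\tau+16)\Big),\tag{2}$$

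where the implied constant depends on $d$ alone. The rule is not given $K$, $\tau$, $\epsilon$, or $n$.

The new source also goes below the leading term shared by (1) and CTW. Let $\delta_v$ be the largest squared distance between two leaf distributions below the internal node $v$. For a fixed tree and fixed $\epsilon$, the mean redundancy is at most $\Phi_n(\delta)+O(\log\log n)$, uniformly in the parameters, where

$$\Phi_n(\delta)=\frac{d-1}2\log n+\frac{(d-1)^2}2\sum_{v\text{ internal}}\log^+(n\delta_v).\tag{3}$$

We show that no code can improve on (3) or on the order of this remainder. We also show that CTW of any fixed depth $g\ge\tau$ can exceed (3) by a factor of $K$, and that the rule of [1] violates (2).

That a small model may predict better than the true one for a long time is the catch-up phenomenon of van Erven, Grünwald, and de Rooij [15], who exploit it by mixing over switching times. For two nested models, van der Pas and Grünwald [16] use dyadic switching times, which cost order $\log\log n$ to describe. These papers are the closest precedents for (3). Here the saving is obtained by selection, over all finite trees, with exact coefficients and a converse. Switching was applied to context trees in [17], with a bound slightly larger than that of CTW.

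Several of our tools are borrowed. Penalties of order $\log\log n$ go back to Hannan and Quinn [18]. Our deviation bound is a variant of the martingale argument in [8]. The decomposition of the code length is of the follow-the-leader type [19], and the intervals of depths in our penalty are those of Fenwick's binary indexed tree [20].

Section II fixes the notation, and Section III defines the source. Section IV states the results, and Section V gives applications. The upper bound is proved in Appendixes I and II, and the lower bounds in Appendix III.

## II. Finite-Memory Sources

Let $A=\{0,\dots,d-1\}$, $d\ge2$. Logarithms are natural, $\log^+y=\max(0,\log y)$, $D$ is the Kullback–Leibler divergence, and $\|\cdot\|$ is the Euclidean norm.

A *node* is a finite string over $A$. The root $\lambda$ is the empty string, and the sons of $v$ are the strings $va$, $a\in A$. We write $v\preceq w$ if $v$ is a prefix of $w$. A complete tree is identified with its set $U$ of *internal* nodes, which is finite, prefix-closed, and possibly empty. Its set of leaves $S(U)$ has $1+(d-1)|U|$ elements.

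As in [1], sequences are padded by $x_i=0$ for $i\le0$. The node $v$ is *visited* at time $t\ge0$ if it is a prefix of $x_tx_{t-1}\cdots$. Let $n_t(a|v)$ count the times $0\le i<t$ at which $v$ is visited and $x_{i+1}=a$. Put $n_t(v)=\sum_an_t(a|v)$ and $\hat p_{t,v}(a)=n_t(a|v)/n_t(v)$, taking the uniform distribution if $n_t(v)=0$. Define

$$H_t(v)=-\sum_an_t(a|v)\log\hat p_{t,v}(a),\qquad \Delta_t(v)=H_t(v)-\sum_aH_t(va)\ge0.$$

The maximum likelihood code length of a tree is

$$L_t(U)=\sum_{s\in S(U)}H_t(s)=H_t(\lambda)-\sum_{v\in U}\Delta_t(v).\tag{4}$$

A tree source consists of a tree $T$ and distributions $\theta_s$, $s\in S(T)$. It assigns the probability

$$P_T(x^n)=\prod_{s\in S(T)}\prod_a\theta_s(a)^{n_n(a|s)}\le e^{-L_n(T)}.\tag{5}$$

Throughout, $K=|S(T)|$, $\tau$ is the largest length of a leaf, and $\theta_s(a)\ge\epsilon>0$ for all $s$ and $a$. For $v\in T$ let

$$\delta_v=\max\{\|\theta_s-\theta_{s'}\|^2:\ s,s'\in S(T),\ s,s'\succeq v\},$$

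and let $\delta_v=0$ for $v\notin T$, with the convention $1/0=\infty$. These numbers do not increase from father to son. The tree is minimal if and only if $\delta_v>0$ for all $v\in T$. We do not assume minimality. The mean redundancy of a code $Q$ is

$$R_n(Q)=E_T\log\frac{P_T(X^n)}{Q(X^n)}.$$

## III. A Uniformly Universal Source

A *selection rule* chooses, as a function of $x^t$, a node $s_t$ visited at time $t$. It defines the source

$$P(x^n)=\prod_{t=0}^{n-1}\frac{n_t(x_{t+1}|s_t)+1/2}{n_t(s_t)+d/2}.\tag{6}$$

Our rule lets the estimated tree grow during long epochs and prunes it only when a new epoch begins. Put

$$b_j=2^{2^{j+1}},\qquad t_0=0,\qquad t_{j+1}=2^{b_j}\qquad(j\ge0).$$

Epoch $j$ consists of the times $t_j\le t<t_{j+1}$, and for these we write $b(t)=b_j$. Then $b_{j+1}=b_j^2$, $1+\log t\le b(t)$ for $t\ge1$, and $b(t)\le(\log_2t)^2$ for $t\ge16$.

Since nodes are retained, one chance fluctuation might serve as evidence many times, each time extending a false path by one node. We prevent this by making certain depths expensive. The *level* of $w$ is $|w|+1$. Let $r(i)$ be the largest power of two dividing $i$. A node of level $i$ places the *mark* $(v,i)$ on each of its $r(i)$ longest prefixes $v$, itself included. Let $M(U)$ be the set of marks placed by the nodes of $U$, so that a mark placed several times counts once.

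If $(v,i)$ is a mark with $r(i)=2^k$, then $i$ is the unique multiple of $2^k$ among $|v|+1,\dots,|v|+2^k$. Hence

$$\text{a node }v\text{ carries at most }1+\log_2I\text{ marks }(v,i)\text{ with }i\le I.\tag{7}$$

Let $c=20d^2$. Put $T_t^-=\emptyset$ if $t$ begins an epoch, and $T_t^-=T_{t-1}$ otherwise. The rule is as follows.

1) Let $T_t$ minimize
$$L_t(U)+c\,|U|\log b(t)+c\,|M(U)|\tag{8}$$
over all trees $U\supseteq T_t^-$, with ties broken in any fixed way.

2) Let $s_t$ be the leaf of $T_t$ visited at time $t$.

The minimum exists because $L_t\ge0$ and there are finitely many trees of each size. No bound is imposed on the depth. Comparing $T_t$ with $T_t\cup U$ gives, for every tree $U$,

$$L_t(T_t)-L_t(T_t\cup U)\le c\,|U\setminus T_t|\log b(t)+c\,|M(U)\setminus M(T_t)|.\tag{9}$$

## IV. Main Results

Let $P$ be the source (6) with the rule of Section III. For a given tree source put

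$$\alpha=(\epsilon/2)^{\tau+1},\qquad N=\lceil\alpha^{-30}\rceil,\qquad m_v=\max\Big\{1,\frac{\min(n,\epsilon/\delta_v)}N\Big\}.$$

We have not tried to optimize the numerical constants.

*Theorem 1:* There is a constant $C$, depending only on $d$, with the following property. For every tree source there is a random variable $Z\ge0$ with

$$E_TZ\le CK\log\frac{\tau+2}\epsilon\,\log\log(\tau+16)\tag{10}$$

such that, with probability one, for all $n\ge1$ simultaneously,

$$\log\frac{P_T(X^n)}{P(X^n)}\le\frac{K(d-1)}2\log\Big(1+\frac nK\Big)-\sum_{v\in T}\Big[\frac{(d-1)^2}2\log m_v-C\log(1+\log m_v)\Big]+Z.\tag{11}$$

If $T$ is minimal, then almost surely $T_t=T$ for all large $t$.

Each bracket in (11) is bounded below by a constant depending only on $d$. The theorem therefore gives both forms of (1), as well as the uniform bound (2). Moreover, $m_v\le n$ and $\log m_v\ge\log\min(n,1/\delta_v)-\log(N/\epsilon)$. Since $K=1+(d-1)|T|$, we obtain the following.

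*Corollary 1:* For every tree source and every $n\ge3$,

$$R_n(P)\le\Phi_n(\delta)+O\big(|T|\log\log n+K(\tau+1)\log(2/\epsilon)\big),$$

where the implied constant depends only on $d$.

Theorem 1 is proved in Appendix II from three lemmas, which are proved in Appendix I. The first holds for every sequence and prices the changes of the tree. Define

$$\kappa(m)=\int_0^1\log\frac{m+d/2}{m+y}\,dy,\qquad W_v=1+\sup_{t,a}\log\frac{n_t(v)+1}{n_t(a|v)+1}.$$

*Lemma 1:* For every sequence and every tree $T$,

$$\begin{aligned}-\log P(x^n)\le{}&L_n(T)+\sum_{t<n}\kappa(n_t(s_t))\\&+c\,|T\setminus T_n|\log b(n)+\sum_{t=1}^n\sum_{v\in T_t\setminus T_{t-1}}\big[c\log b(t)+\min\{W_v,b(t)\}\big]\\&+c\,|M(T)|+c\sum_{t=1}^n|M(T_t)\setminus M(T_{t-1})|.\end{aligned}\tag{12}$$

The second says that a node is unlikely to be split early. It covers false nodes and weak true nodes alike.

*Lemma 2:* Let $u$ be a node, $h\ge1$, and $j\ge0$. The probability that $T_t$ contains a node $w\succeq u$ of level $|u|+h$ at some time $t\le\epsilon/\delta_u$ of epoch $j$ is at most $b_j^{-13}e^{-2dh}$.

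The third says that a true node is not split much too late. Call a time $t\ge N$ *regular* if, for all $s\in S(T)$ and $a\in A$,

$$n_t(s)\ge\alpha t,\qquad|n_t(a|s)-n_t(s)\theta_s(a)|\le t^{2/3}.$$

*Lemma 3:* A time $t\ge N$ fails to be regular with probability at most $(2d+1)t\,e^{-2t^{1/3}}$. If $t$ is regular and $v\in T\setminus T_t$, then $t\le\delta_v^{-2}$.

We turn to the lower bounds. The first shows that both $\Phi_n$ and the order of the $\log\log n$ term in Corollary 1 are optimal, even for codes that know $T$ and $n$.

*Theorem 2:* Let $Q$ be any distribution on $A^n$, $n\ge3$, and consider the sources on a fixed tree $T$ with probabilities at least $1/(2d)$. The terms $O(1)$ below depend only on $T$ and $d$.

a) Let $\beta_v\in[0,1]$, $v\in T$, be nonincreasing from father to son. Some source with $\delta_v\le\beta_v$ for all $v$ has $R_n(Q)\ge\Phi_n(\beta)-O(1)$.

b) Some source has $R_n(Q)\ge\Phi_n(\delta)+|T|\log\log n-O(1)$.

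The next theorem shows that the earlier codes themselves, and not only their known bounds, are improved. Let $P_U$ denote (6) when $s_t$ is the visited leaf of a fixed tree $U$.

*Theorem 3:* a) Fix $T$ and $g\ge\tau$. Suppose $Q\le\max_UP_U$, with the maximum over trees of depth at most $g$. This includes CTW of depth $g$ with any weights. Let $\theta_s$ be the uniform distribution plus $z_sn^{-1/2}\log n$, where the $z_s$ are fixed, distinct vectors with coordinate sum zero. Then, as $n\to\infty$,

$$R_n(Q)\ge\frac{K(d-1)}2\log n-O(1),\qquad R_n(P)\le\frac{d-1}2\log n+O(\log\log n).$$

b) Let $d=2$ and let $Q$ be the source of [1, Theorem 1]. For the first-order chain with $\theta_0(1)=\frac12-\sigma$, $\theta_1(1)=\frac12+\sigma$, and $\sigma^2=5n^{-1}\log n$, we have $R_n(Q)\ge(5-o(1))\log n$. Here (2) equals $\log n+O(1)$.

Finally, a term of order $\log(1/\epsilon)$ in (2) is forced by the form (6).

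*Theorem 4:* Let $d=2$, let $m$ be a sufficiently large integer, and put $\epsilon=m^{-20}$ and $n=2m^{21}$. If $Q$ is given by (6) with any selection rule, then some source with $K\le2$ and probabilities at least $\epsilon$ has

$$R_n(Q)\ge\frac K2\log n+10^{-4}\log\frac1\epsilon.$$

Since $\log(1/\epsilon)$ is here of the order of $\log n$, no selection rule attains even the leading term of (1) uniformly over all positive parameters. We do not know whether the factors involving $\tau$ in (10) are needed, or whether $\log(1/\epsilon)$ must be paid at every leaf.

## V. Applications: Coding and Sequential Decision

The bound (2) allows the model to grow with the data. For Markov sources of order $k$ with fixed $\epsilon$, we have $K=d^k$ and $\tau=k$. Hence

$$R_n(P)\le(1+o(1))\frac{K(d-1)}2\log\frac nK$$

uniformly over all orders with $K\le ne^{-(\log\log n)^2}$.

Theorem 1 is a probabilistic statement, whereas the CTW bound holds on every sequence. If an explicit model is not required, the average of $P$ and the CTW source has both guarantees at the cost of one bit. It retains the CTW bound on every sequence and also satisfies (11).

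Consider next a decision problem with losses in $[0,1]$, in which we take at each instant the action that is optimal under the conditional distribution $p_t$ of $P$. If $s$ is the true context, the expected excess loss of one step over the informed decision is at most $\|\theta_s-p_t\|_1\le\sqrt{2D(\theta_s\|p_t)}$. By the usual summation [21], the mean excess loss per symbol is at most $\sqrt{2R_n(P)/n}$. Thus (2) gives a uniform finite-sample guarantee for decisions based on a single selected context.

## Appendix I
## Proofs of Lemmas 1–3

In Appendixes I and II, implied constants depend only on $d$. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$.

*Proof of Lemma 1:* Put

$$\psi(k)=(k+1)\log(k+1)-k\log k=1+\int_0^1\log(k+y)\,dy.$$

This function is increasing, and $\log(k+1)\le\psi(k)\le1+\log(k+\frac12)$. Suppose $v$ is visited at time $t$, and let $m=n_t(v)$ and $k=n_t(x_{t+1}|v)$. Then

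$$0\le H_{t+1}(v)-H_t(v)=\psi(m)-\psi(k)\le\min\{W_v,b(t+1)\}.\tag{A1}$$

Since $\kappa(m)=\log(m+d/2)+1-\psi(m)$, we also have

$$\log\frac{m+d/2}{k+1/2}\le\psi(m)-\psi(k)+\kappa(m).$$

For $v=s_t$ the difference $\psi(m)-\psi(k)$ equals $L_{t+1}(T_t)-L_t(T_t)$. Summing over $t$ and using $L_0=0$, we get

$$-\log P(x^n)\le L_n(T_n)+\sum_{t=1}^n[L_t(T_{t-1})-L_t(T_t)]+\sum_{t<n}\kappa(n_t(s_t)).\tag{A2}$$

By (4) and (9),

$$L_n(T_n)\le L_n(T)+c\,|T\setminus T_n|\log b(n)+c\,|M(T)|.$$

Now let $U=T_{t-1}\cup T_t$. The bracket in (A2) is at most $L_t(T_{t-1})-L_t(U)$. If $s_{t-1}\notin T_t$, this difference is the same at times $t-1$ and $t$. Otherwise $s_{t-1}\in T_t\setminus T_{t-1}$, and by (A1) the difference has grown by at most $\min\{W_{s_{t-1}},b(t)\}$. Its value at time $t-1$ is bounded by (9). As $b(t-1)\le b(t)$, this proves (12). ∎

For Lemma 2 we need a deviation bound.

*Lemma 4:* Let $V$ be a finite set of nodes, none a prefix of another. Suppose that whenever one of them is visited, the next symbol has conditional distribution $\theta>0$. Put $G_t(w)=n_t(w)D(\hat p_{t,w}\|\theta)$. Then, for every integer $b\ge4$ and every $y$,

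$$\Pr\Big\{\sum_{w\in V}G_t(w)\ge y\text{ for some }t\le2^b\Big\}\le b^{3d|V|}e^{-y/2}.$$

*Proof:* For $z\ge0$ put

$$f_{t,w,a}(z)=n_t(a|w)\log z-n_t(w)\theta(a)(z-1),$$

with $0\log0=0$. For fixed numbers $z_{w,a}\ge0$, the process $\exp\sum_{w,a}f_{t,w,a}(z_{w,a})$ is a supermartingale. Indeed, at most one $w\in V$ is visited at a time, and the expected multiplier is then $\mu e^{1-\mu}\le1$, where $\mu=\sum_a\theta(a)z_{w,a}$.

If $n_t(w)=0$, then $f=f_{t,w,a}$ vanishes. Otherwise $f$ is concave, $f(1)=0$, and its maximum is attained at $z^*=\hat p_{t,w}(a)/\theta(a)$. The sum over $a$ of these maxima is $G_t(w)$.

If $|z^*-1|<2^{-b}$, take $z=1$, and note that $f(z^*)\le n_t(w)(z^*-1)^2\le1$. Otherwise take $z=1\pm2^i$, with the sign of $z^*-1$ and with $2^i\le|z^*-1|<2^{i+1}$. Concavity then gives $f(z)\ge f(z^*)/2$. In both cases $f(z)\ge f(z^*)/2-1$.

The case $2^{-b}\le|z^*-1|\le1$ requires at most $2(b+1)$ values of $z$. If $z^*>2$, then $2^{-b-1}/\theta(a)\le z^*-1\le1/\theta(a)$, which requires at most $b+2$ values. So each $z_{w,a}$ ranges over a fixed set of at most $3b+5$ numbers. Ville's inequality and the union bound give the estimate $(3b+5)^{d|V|}e^{d|V|-y/2}$. Finally, $e(3b+5)\le b^3$. ∎

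*Proof of Lemma 2:* Let $\mathcal E$ be the event in question. We first show that on $\mathcal E$ an amount of evidence proportional to $h$ is present at a single instant.

Among the $\lceil h/2\rceil$ levels from $|u|+\lfloor h/2\rfloor+1$ to $|u|+h$, fix one level $i$ with $r(i)>h/4$. On $\mathcal E$, let $t$ be the first time of epoch $j$ at which $T_t$ contains a node $w\succeq u$ of level $i$. Call a mark *new* if it lies in $M(T_t)\setminus M(T_t^-)$. Consider the nodes $v\succeq u$ that carry a new mark, and let $F$ be the connected component of this set containing $w$. Put $B=F\setminus T_t^-$.

No node of $T_t^-$ below $u$ has level $i$. Hence all marks $(v,i)$ placed by $w$ with $v\succeq u$ are new. It follows that $w\in B$ and

$$|F|\ge\min\{r(i),i-|u|\}>h/4.$$

The set $B$ has two further properties.

First, a son $v'\in T_t$ of a node of $B$ lies in $B$. Indeed, $v'\notin T_t^-$, and the mark $(v',|v'|+1)$ is new, since only $v'$ can place it. Thus $T_t\setminus B$ is a tree containing $T_t^-$.

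Second, a new mark $(v,i')$ with $v\in F$ is placed in $T_t$ only by nodes of $B$. Suppose $w'\in T_t$ places it, so that $w'\notin T_t^-$. For $v\preceq v'\preceq w'$, the node $w'$ also places $(v',i')$. This mark is new, because any node placing it also places $(v,i')$. So the path from $v$ to $w'$ lies in $F$, and $w'\in B$.

Removing $B$ from $T_t$ therefore removes at least $|F|$ marks. The optimality of $T_t$ in (8) gives

$$\sum_{v\in B}\Delta_t(v)\ge c\,|B|\log b_j+c\,|F|.\tag{A3}$$

Now let $P_0$ be the source obtained by giving all leaves of $T$ below $u$ the distribution $\theta$ of one of them. If $u\notin T$, let $P_0=P_T$ and let $\theta$ be the distribution at the leaf $s\preceq u$. With $G_t$ as in Lemma 4,

$$\Delta_t(v)=\sum_aG_t(va)-G_t(v).$$

The left side of (A3) is thus at most $\sum_{v\in V}G_t(v)$, where $V$ consists of the sons of nodes of $B$ that are not in $B$. These are leaves of $T_t$, so none is a prefix of another, and $|V|\le d|B|$. By Lemma 4, for each fixed pair $(F,B)$ that can arise, the $P_0$-probability that (A3) holds at some time of the epoch is at most

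$$b_j^{-7d^2|B|}e^{-10d^2|F|}\le b_j^{-28}e^{-10d^2|F|}.$$

We count the pairs with $|F|=k>h/4$. The top node of $F$ lies fewer than $h$ steps below $u$, which leaves at most $d^h\le d^{4k}$ choices. There are then at most $2^{dk}$ choices of $F$ and $2^k$ choices of $B$. The product is at most $e^{3dk}$. Since $10d^2-3d\ge17d$,

$$P_0(\mathcal E)\le b_j^{-28}\sum_{k>h/4}e^{-17dk}\le2b_j^{-28}e^{-4dh}.$$

If $\delta_u=0$, then $P_0=P_T$ and the proof is complete. Otherwise $\mathcal E$ depends only on the first $\lfloor\epsilon/\delta_u\rfloor$ symbols. Each symbol multiplies the second moment of $P_T/P_0$ under $P_0$ by at most $1+\delta_u/\epsilon$, so this moment is at most $e$. The Cauchy–Schwarz inequality yields

$$P_T(\mathcal E)\le\sqrt{eP_0(\mathcal E)}\le b_j^{-13}e^{-2dh}.\qquad∎$$

*Proof of Lemma 3:* Fix a leaf $s$. At each of the times $k(\tau+1)-1$, $1\le k\le t/(\tau+1)$, it is visited with conditional probability at least $\epsilon^\tau$, given the first $(k-1)(\tau+1)$ symbols. Also $\epsilon^\tau/(\tau+1)\ge4\alpha$. By the Azuma–Hoeffding inequality,

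$$n_t(s)\ge4\alpha t-1-t^{2/3}\ge\alpha t$$

except with probability $e^{-2t^{1/3}}$. The same inequality, applied to the martingale $n_t(a|s)-n_t(s)\theta_s(a)$, gives the bound $2e^{-2t^{1/3}}$ for each $a$. Since $K\le1/\alpha\le t$, the first assertion follows.

Let $U$ be any tree, let $v\in T\setminus U$, and let $s,s'\succeq v$ be leaves of $T$. Let $u\preceq v$ be the leaf of $U$ on the path to $v$. By (4) and Pinsker's inequality,

$$\begin{aligned}L_t(U)-L_t(U\cup T)&\ge\sum_{w\in S(T),\,w\succeq u}n_t(w)D(\hat p_{t,w}\|\hat p_{t,u})\\&\ge\tfrac14\min\{n_t(s),n_t(s')\}\,\|\hat p_{t,s}-\hat p_{t,s'}\|^2.\end{aligned}\tag{A4}$$

Take $U=T_t$ with $t$ regular. Here $\tau\ge1$, and $1/\alpha\ge(2d)^{\tau+1}\ge16$. Each node of $T$ places at most $\tau$ marks, and $\log b(t)\le2t^{1/3}$. By (9), the left side of (A4) is at most

$$20d^{\tau+2}(\tau+2)t^{1/3}\le4\alpha^{-2}t^{1/3}.$$

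Hence $\|\hat p_{t,s}-\hat p_{t,s'}\|\le4\alpha^{-3/2}t^{-1/3}$. Regularity gives $\|\hat p_{t,s}-\theta_s\|\le\alpha^{-3/2}t^{-1/3}$, and likewise for $s'$. Since $t\ge\alpha^{-30}$, we conclude that $\sqrt{\delta_v}\le6\alpha^{-3/2}t^{-1/3}\le t^{-1/4}$. ∎

## Appendix II
## Proof of Theorem 1

Call $w$ *premature* at time $t$ if $w\in T_t$ and $t\le\epsilon/\delta_w$. In particular, every node of $T_t\setminus T$ is premature. Call a pair $(w,j)$ *exceptional* in either of two cases:

- $w$ is premature at some time of epoch $j$;
- $w\in T$, and some $t\ge N$ with $t_j-1\le t<t_{j+1}$ is not regular.

Put $h(w)=1$ for $w\in T$. For $w\notin T$ put $h(w)=|w|-|s|+1$, where $s\preceq w$ is a leaf of $T$. In both cases the level of $w$ is at most $\tau+h(w)$. Define

$$Y=\sum_{(w,j)\text{ exceptional}}b_j\,h(w).$$

Apply Lemma 2 with $u=w$ for $w\in T$ and with $u=s$ otherwise. Together with Lemma 3 this gives

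$$E_TY\le K\sum_jb_j\Big[b_j^{-13}\Big(1+\sum_{h\ge1}hd^{h-1}e^{-2dh}\Big)+\sum_{t\ge\max(1,t_j-1)}(2d+1)te^{-2t^{1/3}}\Big]=O(K).\tag{A5}$$

So almost surely there are finitely many exceptional pairs. Then $T_t\subseteq T$ for large $t$, and for minimal $T$ Lemma 3 gives $T\subseteq T_t$ for large $t$. This proves consistency. By (5), it remains to bound the terms of (12) other than $L_n(T)$.

*Step 1: The parameter cost.* The function $\kappa$ is positive and decreasing. By Stirling's formula,

$$\Lambda(m):=\sum_{i<m}\kappa(i)=\log\frac{\Gamma(m+d/2)}{\Gamma(d/2)}+m-m\log m=\frac{d-1}2\log(m+1)+O(1).$$

Let $o_t$ be the leaf of the deterministic tree $\{v:t>\epsilon/\delta_v\}\subseteq T$ that is visited at time $t$. If $s_t\preceq o_t$, then $\kappa(n_t(s_t))\le\kappa(n_t(o_t))$. Otherwise the father of $s_t$ is premature. The sons of one node contribute at most $d\Lambda(t_{j+1})=O(b_j)$ during epoch $j$. Hence

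$$\sum_{t<n}\kappa(n_t(s_t))\le\sum_{t<n}\kappa(n_t(o_t))+O(Y).$$

Put $\rho_v=\min\{n,\lfloor\epsilon/\delta_v\rfloor+1\}$. For $t<n$, the node $v$ is internal in the deterministic tree exactly when $t\ge\rho_v$. Summing over the period during which each node is a leaf, we obtain

$$\sum_{t<n}\kappa(n_t(o_t))=\sum_{s\in S(T)}\Lambda(n_n(s))-\sum_{v\in T}\Big[\sum_a\Lambda(n_{\rho_v}(va))-\Lambda(n_{\rho_v}(v))\Big].$$

In each bracket, the son with the largest count cancels the last term up to $O(1)$. So the bracket is always at least $-O(1)$.

If $m_v>1$, then $\rho_v\ge Nm_v$. If moreover $\rho_v$ is regular, each of the other $d-1$ sons has count at least $\alpha\rho_v\ge m_v$, and the bracket is at least $\frac{(d-1)^2}2\log m_v-O(1)$. If $\rho_v$ is not regular and lies in epoch $j$, then $(v,j)$ is exceptional and $\log m_v\le b_j$. Using concavity for the sum over the leaves, we get

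$$\sum_{t<n}\kappa(n_t(s_t))\le\frac{K(d-1)}2\log\Big(1+\frac nK\Big)-\frac{(d-1)^2}2\sum_{v\in T}\log m_v+O(K+Y).\tag{A6}$$

*Step 2: The cost of the nodes.* Say that $v$ *enters* at time $t$ if $v\in T_t\setminus T_{t-1}$, and similarly for marks. A node or mark enters at most once per epoch. Thus the exceptional pairs contribute $O(Y)$ to the second line of (12), including its first term.

Suppose $v$ enters at a time $t\le n$ of epoch $j$, and $(v,j)$ is not exceptional. Then $v\in T$. By Lemma 3 at time $t-1$, either $t\le N$ or, with $\delta=\delta_v$,

$$t>N\quad\text{and}\quad\epsilon/\delta<t\le1+\delta^{-2}.\tag{A7}$$

In both cases $t\le(Nm_v)^3$, because $\min(n,\epsilon/\delta_v)\le Nm_v$ and $N\ge1+\epsilon^{-2}$. Likewise $n\le(Nm_v)^3$ if $v\in T\setminus T_n$ and $v$ is not exceptional in the epoch of $n$. Since $\log b_j$ doubles from one epoch to the next, the nonexceptional terms $c\log b(\cdot)$ belonging to $v$ total

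$$O(\log\log(Nm_v))=O\big(\log\log N+\log(1+\log m_v)\big).$$

For fixed $\delta$, any two times $t,t'$ satisfying (A7) obey $t'\le1+t^2/\epsilon^2\le t^3$. As $t_{j+2}\ge t_{j+1}^4$, *the times satisfying (A7) meet at most two epochs.*

Let $j_0$ be the epoch containing $N$. The second line of (12) is then

$$O\Big(Y+K\log\log N+\sum_{v\in T}\Big[\log(1+\log m_v)+W_v+\sum_{j\le j_0}\min\{W_v,b_j\}\Big]\Big).\tag{A8}$$

*Step 3: The cost of the marks.* By (7), $|M(T)|=O(K\log(\tau+2))$.

The marks entering in an epoch $j\le j_0$ belong to $M(U)$, where $U$ is the last tree of that epoch. Every node of $U\setminus T$ is exceptional in that epoch. By (7), there are $O(|U|\log(\tau+2))$ marks $(v,i)$ with $i\le2\tau+2$. A node $w$ of higher level lies outside $T$ and has level at most $2h(w)$, so it places at most $2h(w)$ marks.

Now let a mark enter at time $t$ in an epoch $j>j_0$, and choose $w\in T_t$ that places it. If $(w,j)$ is exceptional, charge the entry to that pair. Each pair receives at most $\tau+h(w)\le2b_jh(w)$ charges.

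Otherwise $w\in T$, the time $t-1$ is regular, and $t>\epsilon/\delta_w$. Let $\delta$ be the largest $\delta_{w'}$ over the nodes $w'\in T$ that place this mark. None of these nodes lies in $T_{t-1}$, so Lemma 3 gives (A7). Since $\delta$ depends only on the mark, there are at most $2|M(T)|$ entries of this kind.

Altogether, the third line of (12) is

$$O\big((K(j_0+1)+Y)\log(\tau+2)\big).\tag{A9}$$

*Step 4: The remainder.* By (A6), (A8), and (A9), inequality (11) holds with $Z$ a constant multiple of

$$K\log\log N+Y\log(\tau+2)+\sum_{v\in T}W_v+\sum_{j\le j_0}\Big[K\log(\tau+2)+\sum_{v\in T}\min\{W_v,b_j\}\Big].\tag{A10}$$

This does not depend on $n$. Put $\ell=\log(2/\epsilon)$.

Every symbol has conditional probability at least $\epsilon$, so $2^{-n_t(a|v)}e^{\epsilon n_t(v)/2}$ is a supermartingale. Hence, with probability at least $1-de^{-y}$, we have $\epsilon n_t(v)/2\le n_t(a|v)+y$ for all $t$ and $a$. In that case $W_v\le1+\ell+\log(1+y)$. It follows that $E_TW_v=O(\ell)$. Since $\log N=O((\tau+1)\ell)$, this and (A5) show that the first three terms of (A10) have mean $O(K(\ell+\log(\tau+2)))$.

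For the last term, recall that $\log b_j$ doubles and that $4\le b_j\le(\log_2N)^2$ for $j\le j_0$. Therefore only $O(\log\log(\tau+16))$ of these epochs have $b_j>\ell$ or $b_j\le\tau+2$. Each contributes $O(K(\ell+\log(\tau+2)))$ in the mean. In each remaining epoch the bracket is at most $2Kb_j$ with $b_j\le\ell$, and these $b_j$ sum to at most $2\ell$. This proves (10). ∎

## Appendix III
## Proofs of Theorems 2–4

Here implied constants may depend on the fixed trees and vectors in the statements. For sources on a fixed tree with probabilities at least $1/(2d)$, we have uniformly

$$E_T\|\hat p_{n,s}-\theta_s\|^2=O(1/n).\tag{A11}$$

Indeed, the martingale $n_n(a|s)-n_n(s)\theta_s(a)$ has variance at most $n$, and by Lemma 3, $n_n(s)\ge\alpha n$ except with probability $O(1/n)$.

*Proof of Theorem 2:* Draw $\theta$ from a density with differential entropy $\mathcal H$. The average of $R_n(Q)$ is at least the mutual information $I(\theta;X^n)$. The Gaussian law has the largest entropy for a given second moment, so (A11) gives

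$$\text{average of }R_n(Q)\ \ge\ I(\theta;X^n)\ \ge\ \mathcal H+\frac{K(d-1)}2\log n-O(1).\tag{A12}$$

Write $\theta_s$ as the uniform distribution plus $\sum_{w\preceq s}y_w$, where each $y_w$ has coordinate sum zero and $y_{v0}=0$ for $v\in T$. This is an affine bijection between the parameters and the $K$ free vectors $y_w$.

A *profile* is a family of integers $0\le k_v\le\log_4n$, $v\in T$, nondecreasing from father to son. Put $\eta=1/(2d(\tau+1))$ and define $\Theta_k$ by

$$\|y_\lambda\|\le\eta,\qquad\eta2^{-k_v-1}<\Big(\sum_{a\ne0}\|y_{va}\|^2\Big)^{1/2}\le\eta2^{-k_v}\quad(v\in T).$$

These sets are disjoint. On $\Theta_k$, all probabilities are at least $1/(2d)$, and $\delta_v\le4^{-k_v}$. Each node $v$ accounts for $(d-1)^2$ dimensions, so

$$\log\operatorname{vol}\Theta_k+\frac{K(d-1)}2\log n=\Phi_n\big((4^{-k_v})_v\big)+O(1).\tag{A13}$$

For a), first delete the nodes with $\beta_v<4/n$. This changes $\Phi_n(\beta)$ by $O(1)$, and a source on the smaller tree is a source on $T$ with $\delta_v=0$ at the deleted nodes. Let $k_v$ be the least nonnegative integer with $4^{-k_v}\le\beta_v$. Now apply (A12) and (A13) to the uniform density on $\Theta_k$.

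For b), choose a profile uniformly and then choose $\theta$ uniformly in $\Theta_k$. By disjointness, $\mathcal H$ is the logarithm of the number of profiles plus the average of $\log\operatorname{vol}\Theta_k$. There are at least $(\log_4n)^{|T|}/|T|!$ profiles, as one sees by ordering the nodes by length and using nondecreasing sequences. Since $\Phi_n$ is monotone, (A12) and (A13) show that the average of $R_n(Q)-\Phi_n(\delta)$ is at least $|T|\log\log n-O(1)$. ∎

*Proof of Theorem 3:* a) The bound for $P$ follows from Corollary 1, since $n\delta_v=O(\log^2n)$.

Let $\bar T$ be the full tree of depth $g$, and regard the source as defined on $\bar T$. Put

$$G=-\log P_T(X^n)-L_n(\bar T)\le2dn\sum_{s\in S(\bar T)}\|\hat p_{n,s}-\theta_s\|^2.$$

Then $E_TG=O(1)$ by (A11). Stirling's formula, applied to the KT probability at each leaf, gives

$$\log\frac{P_T(X^n)}{Q(X^n)}\ge\min_{U\subseteq\bar T}\Big[L_n(U)-L_n(\bar T)+\frac{d-1}2\sum_{s\in S(U)}\log(1+n_n(s))\Big]-G-O(1).$$

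The minimum is always nonnegative. By Lemma 3, (A11), and Chebyshev's inequality, there is $\eta>0$ such that the following holds with probability $1-O(1/\log^2n)$. Every leaf of $\bar T$ has count at least $\eta n$, and the empirical distributions at distinct leaves of $T$ are at least $\eta n^{-1/2}\log n$ apart.

On this event, the bracket is at least $\frac{K(d-1)}2\log n-O(1)$ if $U\supseteq T$. If $U\not\supseteq T$, it is at least $\frac14\eta^3\log^2n$ by (A4). Taking expectations proves a).

b) The rule of [1] uses the root unless some node $va$ within its depth limit satisfies

$$n_t(va)D(\hat p_{t,va}\|\hat p_{t,v})\ge C_0\log(t+1),$$

where $C_0>6$. The proof of [1, Lemma 2] bounds the probability that this happens strictly below a true leaf by $O(1/t)$, independently of the parameters.

Let $n/2\le t<n$. By (A11), with probability $1-o(1)$ the distributions $\hat p_{t,0}$ and $\hat p_{t,1}$ are within $o(\sigma)$ of $\theta_0$ and $\theta_1$. Their weighted mean $\hat p_{t,\lambda}$ is then within $O(\sigma)$ of uniform. Hence the weights $n_t(a)/t$ are $\frac12+O(\sigma)$, and so $\hat p_{t,\lambda}$ is in fact within $o(\sigma)$ of uniform.

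The statistics of the nodes $0$ and $1$ are thus $(1+o(1))t\sigma^2\le(5+o(1))\log n$, which is below the threshold. So, with probability $1-o(1)$ uniformly in $t$, the root is used and the conditional divergence of the next symbol is $(2+o(1))\sigma^2$. The redundancy is the sum of the expected conditional divergences, all of which are nonnegative. Therefore $R_n(Q)\ge(1-o(1))n\sigma^2$. ∎

*Proof of Theorem 4:* We use sources in which a zero is followed by a one with probability $\theta\in[\epsilon,2\epsilon]$. Write $R_n(Q)$ as the sum of the expected conditional divergences, and keep three disjoint groups of terms:

- $R'$: the times $t<1/\epsilon$ with $x^t=0^t$;
- $R''$: the times $t\ge1/\epsilon$ with $x_t=0$;
- $R'''$: the times with $x_t=1$.

Let $p$ denote the probability that $Q$ gives to a one. For Bernoulli laws, $D(q\|p)\ge q\log(q/p)+p-q$.

In the first group every visited node has the same counts, so $p=1/(2t+2)$ whatever the rule. The string $0^t$ has probability at least $1-2\epsilon t$. Hence

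$$R'\ge\sum_{t<1/\epsilon}\Big[\frac{1-2\epsilon t}{2t+2}-\theta-\theta\log^+\frac1{(2t+2)\theta}\Big]\ge\frac12\log\frac1\epsilon-O(1).\tag{A14}$$

Consider first the memoryless source with parameter $\theta$. Let $Q'$ agree with $Q$ at the times of the second group and use $p=\epsilon$ elsewhere. The expected number of other times is at most $1/\epsilon+2\epsilon n$, and each costs $O(\epsilon)$. Thus $R_n(Q')=R''+O(1)$.

Now take $\theta$ uniform on $[\epsilon,2\epsilon]$. The sample mean has variance at most $2\epsilon/n$, so the argument for (A12) yields a value of $\theta$ with $R''\ge\frac12\log(n\epsilon)-O(1)$. Fix this $\theta$. Then $R'+R''\ge\frac12\log n-O(1)$.

For $i\le m$, let $f_i$ be the probability under this source that the $i$th one occurs at a time $t<n$ and $s_t\ne\lambda$. On that event $n_t(s_t)\le i-1$. Hence $p\ge1/(2i)$, and $D(\theta\|p)\ge1/(4i)$ for large $m$. Therefore $R'''\ge\sum_{i\le m}f_i/(4i)$. If $\sum_{i\le m}f_i/i\ge\frac1{100}\log m$, the theorem holds with $K=1$.

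Suppose instead that this sum is smaller. Since $\int_0^1(1-q)^{i-1}dq=1/i$, averaging with respect to $dq/q$ yields a $q\in[m^{-1/2},1/2]$ with

$$\sum_{i\le m}q(1-q)^{i-1}f_i\le0.03.$$

Take the first-order source with $\theta_0(1)=\theta$ and $\theta_1(1)=q$. Let $\mathcal E_i$ be the event that the $i$th one occurs at a time $t\in[1/(m\epsilon),n)$, that $x^t$ has no two adjacent ones, and that $s_t=\lambda$.

Under the memoryless source, $\mathcal E_i$ has probability at least $1-f_i-O(1/m)$. Indeed, the first one comes too early with probability at most $2/m$. Two of the first $m$ ones are adjacent with probability at most $2m\epsilon$. Fewer than $m$ ones occur before time $n$ with probability $O(1/m)$, by Chebyshev's inequality.

Under the first-order source, the probability of $\mathcal E_i$ is at least $(1-q)^{i-1}$ times as large. On $\mathcal E_i$ we have $p=(i+\frac12)/(t+1)\le2m^{-18}$, and so $D(q\|p)\ge q(17.5\log m-2)$. For large $m$ it follows that

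$$R'''\ge(17.5\log m-2)\sum_{i\le m}q(1-q)^{i-1}\big(1-f_i-O(1/m)\big)\ge16\log m.$$

Together with (A14), this gives $R_n(Q)\ge26\log m-O(1)$. Since $\log n=21\log m+\log2$, the theorem holds with $K=2$. ∎
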